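\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lspan}{span}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\fl}{\mathfrak l}
\def\bA{\boldsymbol A}\def\bB{\boldsymbol B}\def\bC{\boldsymbol C}\def\bL{\boldsymbol L}
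\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}\def\bw{\mathbf w}
\def\bg{\mathbf g}\def\bu{\mathbf u}\def\bd{\mathbf d}\def\bq{\mathbf q}

\begin{document}

\title{\bfseries Form sums and graph-dependent limits of a general splitting approach for non-maximal monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a general forward-backward splitting approach on strongly monotone inclusions that may have no solution because the sum of the operators is not maximal. If the set-valued operators are subdifferentials or quasi-sectorial linear relations, the shadow sequence converges strongly to the solution associated with the form sum. No qualification condition is needed, and the Lipschitz and cocoercive terms may be nonlinear. Conversely, a maximally monotone linear relation for which convergence holds under every subspace constraint must be quasi-sectorial. For arbitrary linear relations, the shadow sequence grows at most logarithmically, and this order is optimal. Its limit, when it exists, depends on the algorithm only through a graph Laplacian. We give a problem on which the standard graphs produce three different strong limits, determined by effective resistances.
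\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47J25, 47H05, 47A06, 47A07, 65K15.

\section{Introduction}

Let $\cH$ be a real Hilbert space. This paper concerns the problem
\begin{align}\label{prob}
\text{find } x\in\cH \text{ such that } 0\in\sum_{i=1}^nA_ix+\sum_{k=1}^rB_kx+\sum_{j=1}^pC_jx,
\end{align}
in which $n\ge2$, the $A_i$ are maximally monotone, the $B_k$ are monotone and Lipschitz continuous, and the $C_j$ are cocoercive. Its solution set is denoted by $Z$.

The Douglas--Rachford algorithm \cite{LM79}, its extensions to graphs \cite{BCN24}, and many schemes with forward steps \cite{ACGN25,DTT25,ZFDL26} are instances of one iteration described by coefficient matrices. Dao, Tam, and Truong \cite{DTT26} prove that this iteration converges weakly when $Z\ne\varnothing$. They obtain strong convergence when the $A_i$ are linear relations and the other operators are linear, and they compute limit points for six choices of graphs. In that linear setting $0\in Z$. Once a right-hand side is added, however, $Z$ can be empty even for a strongly monotone problem, because the sum need not be maximal. Poisson's equation on an L-shaped domain, split by coordinate directions, is an example. The iteration is still well defined, although it has no fixed point. We ask whether the outputs of the resolvents, which form the \emph{shadow sequence}, still converge. If so, which maximal extension of the sum has the algorithm selected, and does the selection depend on the graph?

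Convergence theorems for inconsistent problems \cite{BM16,BCKMS22,CLT26} assume that the problem becomes solvable after a shift by the minimal displacement vector. Here that vector is zero, so they do not apply. The closest algorithmic results concern convex minimization without multipliers. Ryu, Liu, and Yin \cite{RLY19} prove Ces\`aro convergence of the Douglas--Rachford objective values in finite dimensions under strong duality. Jiao, Jin, Lu, and Wang \cite{JJLW16} prove strong convergence of ADMM for one strongly convex function under linear constraints. Both arguments use an objective function, which \eqref{prob} lacks. In operator theory, non-maximal sums are replaced by form sums \cite{Kat95,HSS19} or variational sums \cite{ABT94}. Kato \cite{Kat78} showed that Trotter's product formula selects the form sum, and Matolcsi \cite{Mat03} proved a converse using orthogonal projections. These theorems, in which the stepsize tends to zero, are the model for our first two results, in which it is fixed.

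We prove the following.
\begin{enumerate}
\item For a class of operators containing all subdifferentials and all quasi-sectorial linear relations, the shadow sequence converges in the energy norms to the solution for the form sum, whatever the coefficient matrices (Theorem~\ref{t:strong}). The accompanying error bound also gives the last-iterate rate asked for by Davis and Yin \cite{DY17} under strong convexity.
\item For a linear relation, convergence under every subspace constraint is equivalent to quasi-sectoriality (Theorem~\ref{t:converse}).
\item For arbitrary $A_i$ whose domains meet and linear forward operators, the shadow sequence is $O(\log t)$. For linear relations, any limit is determined by the Laplacian of the algorithm (Theorem~\ref{t:general}). Different Laplacians do give different limits (Theorem~\ref{t:resistance}), and the logarithm is optimal (Theorem~\ref{t:log}).
\end{enumerate}

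Section~\ref{s:pre} defines the operator classes and collects classical facts. The convergence analysis is in Section~\ref{s:cvg}, and Section~\ref{s:ex} contains the examples.

\section{Preliminaries}\label{s:pre}

Our terminology for monotone operators follows \cite{BC17}. We write $J_A=(\Id+A)^{-1}$, $N_U$ for the normal cone to $U$, and $A-q$ for the operator $x\mapsto Ax-q$. A \emph{linear relation} is an operator whose graph is a linear subspace. Matrices act blockwise on powers of $\cH$. Bold letters denote diagonal operators, as in $\bA\bx=A_1x_1\times\dots\times A_nx_n$.

We use three classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:exist} If $V$ is a Hilbert space, $f$ is proper, lower semicontinuous, and convex on $V$, and $a\colon V\to V^*$ is Lipschitz continuous and strongly monotone, then for each $u\in V^*$ there is exactly one $x$ with $u\in ax+\partial f(x)$; see \cite{BC17}.
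\item\label{f:fejer} (Fej\'er; see \cite{Kor04}.) If $\sum_t t|c_t|^2<\infty$ and $\sum_tc_t\zeta^t\to c$ as $\zeta\uparrow1$, then $\sum_tc_t$ converges to $c$.
\item\label{f:real} If $\theta$ is holomorphic on the unit disc and $|\theta|\le1$, then there are a complex Hilbert space $\mathcal K$ and a linear operator $W=(W_{ij})$ on $\mathbb C\times\mathcal K$ with $\|W\|\le1$ and $\theta(\zeta)=W_{11}+\zeta W_{12}(\Id-\zeta W_{22})^{-1}W_{21}$; see \cite[Chapter~6]{AM02}.
\end{enumerate}

If a Hilbert space $V$ is continuously embedded in $\cH$, not necessarily densely, then each $u\in\cH$ defines the functional $\scal u\cdot\in V^*$. We also denote this functional by $u$.

\begin{definition}[Variational operators]
An operator $A\colon\cH\rightrightarrows\cH$ is \emph{variational}, with data $(V,f,a)$, if $V$ is a Hilbert space continuously embedded in $\cH$, $f$ is proper, lower semicontinuous, and convex on $V$, $a\colon V\to V^*$ is monotone and Lipschitz continuous, there is $\omega>0$ such that
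\begin{align}\label{elliptic}
\scal{ax-ay}{x-y}+\|x-y\|^2\ge\omega\|x-y\|_V^2\quad\text{for all }x,y\in V,
\end{align}
and the graph of $A$ is $\{(x,u)\in V\times\cH: u\in ax+\partial f(x)\}$.
\end{definition}

Variational operators are maximally monotone by \ref{f:exist} and Minty's theorem. Taking $V=\cH$ and $a=0$ gives the subdifferentials. If $A$ is variational, then so is $A-q$.

Let $L$ be a maximally monotone linear relation. Monotonicity gives $L0\perp\dom L$, so
\begin{align}\label{form}
\fl(x,y):=\scal{x+u}{y},\qquad x,y\in\dom L,\quad u\in Lx,
\end{align}
is a well-defined bilinear form, and $\fl(x,x)\ge\|x\|^2$. We call $L$ \emph{quasi-sectorial} if there is $c>0$ with $\fl(x,y)^2\le c\,\fl(x,x)\fl(y,y)$ on $\dom L$. The next lemma is classical \cite[Chapter~VI]{Kat95}; we include a proof for real spaces and relations.

\begin{lemma}[Representation by a form]\label{l:form}
A quasi-sectorial maximally monotone linear relation is variational, with $f=0$ and $a$ linear.
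\end{lemma}
\begin{proof}
Let $V$ be the completion of $\dom L$ in the norm $\fl(x,x)^{1/2}$. The form $\fl$ and the inclusion $\iota$ into $\cH$ extend continuously to $V$, and $\fl(x,y)=\scal{x+u}{\iota y}$ whenever $u\in Lx$ and $y\in V$. If $\iota y=0$, density gives $\fl(y,y)=0$, so $\iota$ is injective. Set $\scal{ax}y:=\fl(x,y)-\scal xy$. The operator with data $(V,0,a)$ is a monotone extension of $L$, and hence equals $L$.
\end{proof}

\section{The splitting approach and its behavior without fixed points}\label{s:cvg}

Let $B_k$ be $\ell_k$-Lipschitz continuous and $C_j$ be $\frac1{\beta_j}$-cocoercive. As in \cite{DTT26}, fix $\gamma>0$, a positive diagonal matrix $D\in\mathbb R^{n\times n}$, and matrices $M\in\mathbb R^{n\times m}$, $N\in\mathbb R^{n\times n}$, $P,Q,R^\top\in\mathbb R^{n\times r}$, and $H,K^\top\in\mathbb R^{n\times p}$. Set
\begin{align*}
\Phi&:=(P-Q)\bB R+Q\bB P^\top+H\bC K,\qquad \Omega:=2D-N-N^\top-MM^\top,\\
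\Upsilon&:=(P-R^\top)\diag(\ell)(P^\top-R)+(P-Q)\diag(\ell)(P-Q)^\top+\tfrac12(H-K^\top)\diag(\beta)(H^\top-K).
\end{align*}
The following two assumptions hold throughout this section. Items (i)--(iii) of the first are those of \cite{DTT26}.

\begin{assumption}[Coefficients and parameters]\label{a:coef}~
\begin{enumerate}
\item $\ker M^\top=\lspan\{\one\}$, $\one^\top N\one=\one^\top D\one$, $P^\top\one=Q^\top\one=R\one=\one$, and $H^\top\one=K\one=\one$.
\item $N_{il}=(P_{ik}-Q_{ik})R_{kl}=Q_{ik}P_{lk}=H_{ij}K_{jl}=0$ for all $j,k$ and all $l\ge i$.
\item $\Omega+\alpha MM^\top-\gamma\Upsilon\succeq0$ for some $\alpha\in[0,1)$.
\item $0<\underline\lambda\le\lambda_t\le\bar\lambda<1-\alpha$ for all $t\in\mathbb N$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Strong monotonicity]\label{a:strong}
We have $A_i=A_i^0+\nu_i\Id$ with $A_i^0$ maximally monotone and $\nu_i\ge0$, and the operator $\Sigma:=\sum_i\nu_i\Id+\sum_kB_k+\sum_jC_j$ is strongly monotone.
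\end{assumption}

\begin{algorithm}\label{algo}
Choose $\bz^0\in\cH^m$ and iterate
\begin{align*}
\bx^t=J_{\gamma D^{-1}\bA}\big(D^{-1}(M\bz^t+N\bx^t-\gamma\Phi\bx^t)\big),\qquad \bz^{t+1}=\bz^t-\lambda_tM^\top\bx^t.
\end{align*}
\end{algorithm}

By Assumption~\ref{a:coef}(ii), the components of $\bx^t$ are computed one after another. If $Z\ne\varnothing$, then $\bx^t\rightharpoonup\one x$ for some $x\in Z$ \cite[Theorem~3.8]{DTT26}. We do not assume $Z\neq\varnothing$. With $\Psi_0:=D-N+\gamma\Phi+\gamma\diag(\nu)$, the algorithm reads
\begin{align}\label{incl}
M\bz^t-\Psi_0\bx^t\in\gamma\bA^0\bx^t,\qquad \bg^t:=M^\top\bx^t,\qquad \bz^{t+1}=\bz^t-\lambda_t\bg^t.
\end{align}
Let $\Pi$ be the orthogonal projection of $\cH^n$ onto $\Delta:=\{\one x:x\in\cH\}$, and let $\bx^\perp:=\bx-\Pi\bx$. The seminorms $\|\bx^\perp\|$ and $\|M^\top\bx\|$ are equivalent. Assumption~\ref{a:coef}(i) gives
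\begin{align}\label{diagonal}
\scal{\Psi_0(\one x)}{\one y}=\gamma\scal{\Sigma x}y\quad\text{for all }x,y\in\cH.
\end{align}
Finally, let $\Gamma:=\Psi_0-\frac{\bar\lambda}2MM^\top$ and let $\ell_0$ be a Lipschitz constant of $\Gamma$.

\begin{lemma}[Strong monotonicity relative to the diagonal]\label{l:quasi}
There is $\mu_0>0$ such that
\begin{align}\label{quasi}
\scal{\Gamma\bx-\Gamma\by}{\bx-\by}\ge\mu_0\|\bx-\by\|^2\quad\text{for all }\bx\in\cH^n,\ \by\in\Delta.
\end{align}
If all $B_k$ and $C_j$ are linear, then \eqref{quasi} holds for all $\bx,\by\in\cH^n$.
\end{lemma}
\begin{proof}
Let $\bd=\bx-\by$. We begin with the estimate behind \cite[Lemma~3.7]{DTT26}. Since $R\by=P^\top\by$,
\[
\Phi\bx-\Phi\by=P(\bB P^\top\bx-\bB P^\top\by)+(P-Q)(\bB R\bx-\bB P^\top\bx)+H(\bC K\bx-\bC K\by).
\]
The inner products of the three terms with $\bd$ are bounded below by
\[
0,\qquad-\sum_k\ell_k\|((P-Q)^\top\bd)_k\|\,\|((P^\top-R)\bd)_k\|,\qquad-\frac14\sum_j\beta_j\|((H^\top-K)\bd)_j\|^2,
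\]
respectively. Hence $\scal{\Phi\bx-\Phi\by}\bd\ge-\frac12\scal\bd{\Upsilon\bd}$. As $\scal{(D-N)\bd}\bd=\frac12\scal\bd{(\Omega+MM^\top)\bd}$, Assumption~\ref{a:coef}(iii) yields
\[
\scal{\Gamma\bx-\Gamma\by}\bd\ge\tfrac12(1-\alpha-\bar\lambda)\|M^\top\bd\|^2\ge c_1\|\bd^\perp\|^2.
\]
On the other hand, inserting $\Gamma\Pi\bx$ and using \eqref{diagonal} and Young's inequality gives
\[
\scal{\Gamma\bx-\Gamma\by}\bd\ge c_2\|\Pi\bd\|^2-2\ell_0\|\bd^\perp\|\|\bd\|\ge\tfrac{c_2}2\|\bd\|^2-c_3\|\bd^\perp\|^2.
\]
Here $c_1,c_2,c_3>0$. A convex combination of the two bounds proves \eqref{quasi}. In the linear case, apply \eqref{quasi} to the pair $(\bx-\by,0)$.
\end{proof}

Until the end of the proof of Theorem~\ref{t:strong}, suppose that each $A_i^0$ is variational with data $(V_i,f_i,a_i)$ and that $\bigcap_i\dom f_i\ne\varnothing$. By \ref{f:exist}, applied in $V:=\bigcap_iV_i$ with norm $(\sum_i\|\cdot\|_{V_i}^2)^{1/2}$, there is a unique $\bar x\in\bigcap_i\dom f_i$ such that
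\begin{align}\label{VI}
\sum_{i=1}^n\big(f_i(y)-f_i(\bar x)+\scal{a_i\bar x}{y-\bar x}\big)+\scal{\Sigma\bar x}{y-\bar x}\ge0\quad\text{for all }y\in V.
\end{align}
This is problem \eqref{prob} with $\sum_iA_i^0$ replaced by the \emph{form sum}, which is the variational operator with data $(V,\sum_if_i,\sum_ia_i)$. The form sum extends the pointwise sum, so $Z\subseteq\{\bar x\}$.

Set $\cV:=V_1\times\dots\times V_n$, $\bar\bx:=\one\bar x$, $F(\bx):=\gamma\sum_if_i(x_i)$, and $\Psi:=\gamma\boldsymbol a+\Psi_0\colon\cV\to\cV^*$. For a map $\Xi\colon\cV\to\cV^*$, an \emph{orbit of $\Xi$} is a sequence $(\bz^t,\bx^t)$ with
\[
\bu^t:=M\bz^t-\Xi\bx^t\in\partial F(\bx^t),\qquad\bg^t:=M^\top\bx^t,\qquad\bz^{t+1}=\bz^t-\lambda_t\bg^t.
\]
Along an orbit, we measure the error by
\[
e_t:=\|\bx^t-\bar\bx\|_\cV\quad\text{and}\quad d_t:=F(\bar\bx)-F(\bx^t)-\scal{\bu^t}{\bar\bx-\bx^t}\ge0.
\]
The symbol $\lesssim$ hides constants that depend only on the problem, the matrices, $\gamma$, $\underline\lambda$, and $\bar\lambda$.

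Algorithm~\ref{algo} generates an orbit of $\Psi$. Because of the reflected terms, $\Psi$ need not be monotone, so we compare it with a map that is.

\begin{lemma}[A monotone comparison map]\label{l:hat}
There are $\mu,\kappa>0$ and a Lipschitz continuous map $\hat\Psi\colon\cV\to\cV^*$ such that, for all $\bx,\by\in\cV$,
\begin{align}
\|\hat\Psi\bx-\Psi\bx\|_{\cV^*}&\lesssim\|M^\top\bx\|,\label{hat0}\\
\scal{\hat\Psi\bx-\hat\Psi\by}{\bx-\by}&\ge\tfrac{\bar\lambda}2\|M^\top(\bx-\by)\|^2+\mu\|\bx-\by\|_\cV^2,\label{hat1}\\
\scal{\Psi\bx-\hat\Psi\by}{\bx-\by}&\ge\tfrac{\bar\lambda}2\|M^\top(\bx-\by)\|^2+\mu\|\bx-\by\|_\cV^2-\kappa\|M^\top\by\|^2.\label{hat2}
\end{align}
\end{lemma}
\begin{proof}
Let $\sigma:=\frac{\mu_0}2+\frac{\ell_0^2}{2\mu_0}$, $\hat\Gamma\bx:=\Gamma\Pi\bx+\sigma\bx^\perp$, and $\hat\Psi:=\gamma\boldsymbol a+\frac{\bar\lambda}2MM^\top+\hat\Gamma$. Since $\hat\Psi-\Psi=\hat\Gamma-\Gamma$, \eqref{hat0} holds. With $\bd=\bx-\by$, Lemma~\ref{l:quasi} and Young's inequality give
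\begin{align*}
\scal{\hat\Gamma\bx-\hat\Gamma\by}\bd&\ge\mu_0\|\Pi\bd\|^2-\ell_0\|\Pi\bd\|\|\bd^\perp\|+\sigma\|\bd^\perp\|^2\ge\tfrac{\mu_0}2\|\bd\|^2,\\
\scal{\Gamma\bx-\hat\Gamma\by}\bd&\ge\mu_0\|\bx-\Pi\by\|^2-(\ell_0+\sigma)\|\bx-\Pi\by\|\|\by^\perp\|\ge\tfrac{\mu_0}4\|\bd\|^2-c\|\by^\perp\|^2
\end{align*}
for some $c>0$. Adding the contribution of $\gamma\boldsymbol a+\frac{\bar\lambda}2MM^\top$ and using \eqref{elliptic} proves \eqref{hat1} and \eqref{hat2}.
\end{proof}

By \ref{f:exist}, $\hat\Psi$ has an orbit from every initial point. To replace the missing fixed points, define
\[
h(\bx):=F(\bx)-F(\bar\bx)+\scal{\Psi\bar\bx}{\bx-\bar\bx}+\tfrac\mu2\|\bx-\bar\bx\|_\cV^2,\qquad
\varepsilon(\bw):=\sup_{\bx\in\cV}\{\scal\bw{M^\top\bx}-h(\bx)\}.
\]
Since $h$ is strongly convex and $h(\bar\bx)=0$, we have $0\le\varepsilon(\bw)<+\infty$ for all $\bw\in\cH^m$.

\begin{lemma}[Approximate multipliers]\label{l:mult}
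The following hold:
\begin{enumerate}
\item $\inf\varepsilon=0$, and the infimum is attained if $Z\ne\varnothing$.
\item For every $\bw\in\cH^m$, every orbit of $\Psi$ or of $\hat\Psi$ satisfies
\begin{align}
d_t+\tfrac\mu2e_t^2+\tfrac{\bar\lambda}2\|\bg^t\|^2&\le\scal{\bz^t-\bw}{\bg^t}+\varepsilon(\bw),\label{basic}\\
\|\bz^{t+1}-\bw\|^2+\underline\lambda(2d_t+\mu e_t^2)&\le\|\bz^t-\bw\|^2+2\varepsilon(\bw).\label{fejer}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By \eqref{diagonal} and \eqref{VI}, $h\ge0$ on $\Delta\cap\cV$. Let $\by_s$ minimize $h+\frac s2\|M^\top\cdot\|^2$. The minimum is nonpositive, so $(\by_s)$ is bounded in $\cV$ and $M^\top\by_s\to0$ as $s\to+\infty$. Its weak cluster points lie in $\Delta$, whence $\liminf h(\by_s)\ge0$. The vector $\bw_s:=-sM^\top\by_s$ satisfies $M\bw_s\in\partial h(\by_s)$. Therefore $\varepsilon(\bw_s)=-s\|M^\top\by_s\|^2-h(\by_s)\le-h(\by_s)$, and $\inf\varepsilon=0$.

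If $Z\ne\varnothing$, then by \eqref{diagonal} some element of $\gamma\bA^0\bar\bx+\Psi_0\bar\bx$ lies in $\Delta^\perp=\ran M$. Write it as $M\bw$. Then $M\bw\in\partial h(\bar\bx)$, so $\varepsilon(\bw)=0$.

(ii): Let $\Xi$ be the map of the orbit. Since $M^\top\bar\bx=0$,
\[
\scal{\bz^t}{\bg^t}=\scal{\bu^t+\Xi\bx^t}{\bx^t-\bar\bx}=d_t+F(\bx^t)-F(\bar\bx)+\scal{\Xi\bx^t}{\bx^t-\bar\bx}.
\]
Apply \eqref{hat1} or \eqref{hat2} with $\by=\bar\bx$, noting that $\hat\Psi\bar\bx=\Psi\bar\bx$, and use $h(\bx^t)\ge\scal\bw{\bg^t}-\varepsilon(\bw)$. This gives \eqref{basic}. Expanding $\|\bz^t-\bw-\lambda_t\bg^t\|^2$ then gives \eqref{fejer}.
\end{proof}

Inequality \eqref{fejer} shows that $e_t^2\to0$ in the Ces\`aro sense. The next lemma is the step from averages to individual iterates. Differences of Bregman distances such as $d_t$ are also used in \cite{JJLW16}.

\begin{lemma}[Residual estimate]\label{l:res}
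Along every orbit of $\hat\Psi$, $\|\bg^t\|$ is nonincreasing and, for all $\tau\in\mathbb N$,
\[
(\tau+1)^2\|\bg^\tau\|^2\lesssim X:=\sum_{t=0}^\tau(d_t+e_t^2).
\]
\end{lemma}
\begin{proof}
Let $b_t:=\|\bx^{t+1}-\bx^t\|_\cV$. Monotonicity of $\partial F$ and \eqref{hat1} give
$-\lambda_t\scal{\bg^t}{\bg^{t+1}-\bg^t}\ge\frac{\bar\lambda}2\|\bg^{t+1}-\bg^t\|^2+\mu b_t^2$.
Since $\lambda_t\le\bar\lambda<1$, it follows that $\|\bg^{t+1}\|^2+2\mu b_t^2\le\|\bg^t\|^2$. Multiplying by $(t+1)^2$ and summing yields
\begin{align}\label{Y}
\tau^2\|\bg^\tau\|^2+2\mu\sum_{t<\tau}(t+1)^2b_t^2\le Y:=\sum_{t<\tau}(2t+1)\|\bg^t\|^2.
\end{align}
The subgradient inequality at $\bx^t$, together with $\|\bg^t\|\lesssim e_t$ and $\|\bg^{t+1}-\bg^t\|\lesssim b_t$, gives
\begin{align*}
d_{t+1}-d_t&\le\scal{\bu^{t+1}-\bu^t}{\bx^{t+1}-\bar\bx}
=-\lambda_t\scal{\bg^t}{\bg^{t+1}}-\scal{\hat\Psi\bx^{t+1}-\hat\Psi\bx^t}{\bx^{t+1}-\bar\bx}\\
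&\le-\underline\lambda\|\bg^t\|^2+c\,b_t(e_t+e_{t+1})
\end{align*}
for a constant $c$. Multiply by $t+1$ and sum over $t<\tau$. We have $\sum_{t<\tau}(t+1)(d_t-d_{t+1})\le X$, so the Cauchy--Schwarz inequality and \eqref{Y} give $Y\lesssim X+\sqrt{XY}$. Hence $Y\lesssim X$, which proves the claim for $\tau\ge1$. For $\tau=0$, use $\|\bg^0\|\lesssim e_0$.
\end{proof}

\begin{theorem}[Strong convergence to the form-sum solution]\label{t:strong}
Suppose that Assumptions~\ref{a:coef} and \ref{a:strong} hold, that each $A_i^0$ is variational with data $(V_i,f_i,a_i)$, and that $\bigcap_i\dom f_i\ne\varnothing$. Let $\bar x$ solve \eqref{VI} and let $(\bx^t)$ be generated by Algorithm~\ref{algo}. Then:
\begin{enumerate}
\item There is $c>0$, independent of $\bz^0$, such that, for all $t\in\mathbb N$,
\[
\sum_{i=1}^n\|x_i^t-\bar x\|_{V_i}^2\le c\inf_{\bw\in\cH^m}\Big\{\varepsilon(\bw)+\frac{\|\bz^0-\bw\|^2}{t+1}\Big\}.
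\]
\item For each $i$, $x_i^t\to\bar x$ strongly in $V_i$, and hence in $\cH$.
\item If $Z\ne\varnothing$, then $\sum_i\|x_i^t-\bar x\|_{V_i}^2=o(1/t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Fix $\bw$ and a horizon $\tau$, and set $\varrho^2:=\|\bz^0-\bw\|^2+(\tau+1)\varepsilon(\bw)$. We must show that $e_\tau^2\lesssim\varrho^2/(\tau+1)$. By \eqref{fejer}, we may assume $\varrho>0$.

For $0\le s\le\tau$, let $(\hat\bz^t,\hat\bx^t)_{t\ge s}$ be the orbit of $\hat\Psi$ with $\hat\bz^s=\bz^s$ and the same $\lambda_t$. Its quantities carry hats. Summing \eqref{fejer}, first along the original orbit and then along the new one, gives
\[
\|\hat\bz^t-\bw\|^2\le2\varrho^2\quad(s\le t\le\tau),\qquad\sum_{t=s}^\tau(\hat d_t+\hat e_t^2)\lesssim\varrho^2.
\]
Lemma~\ref{l:res} and then \eqref{basic} imply, for $s\le t\le\tau$,
\begin{align}\label{hatbounds}
\|\hat\bg^t\|\lesssim\frac\varrho{t-s+1},\qquad \hat e_t^2\lesssim\frac{\varrho^2}{t-s+1}.
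\end{align}

We now compare the two orbits. Monotonicity of $\partial F$ gives
\begin{align}\label{compare}
\scal{\Psi\bx^t-\hat\Psi\hat\bx^t}{\bx^t-\hat\bx^t}\le\scal{\bz^t-\hat\bz^t}{\bg^t-\hat\bg^t}.
\end{align}
At $t=s$ the right-hand side vanishes, so \eqref{hat0} and \eqref{hat1} give $\|\bx^s-\hat\bx^s\|_\cV\lesssim\|\bg^s\|$. Consequently, $\|\hat\bg^t\|\le\|\hat\bg^s\|\lesssim\|\bg^s\|$ for $t\ge s$. Next, \eqref{compare} and \eqref{hat2} give
\[
\|\bz^{t+1}-\hat\bz^{t+1}\|^2+2\underline\lambda\mu\|\bx^t-\hat\bx^t\|_\cV^2\le\|\bz^t-\hat\bz^t\|^2+2\kappa\|\hat\bg^t\|^2.
\]
Summing and using both bounds on $\|\hat\bg^t\|$, we obtain
\begin{align}\label{close}
\sum_{t=s}^\tau\|\bx^t-\hat\bx^t\|_\cV^2\lesssim\sum_{t=s}^\tau\|\hat\bg^t\|^2\lesssim\int_0^\infty\min\{\|\bg^s\|,\varrho/v\}^2\,dv=2\varrho\|\bg^s\|.
\end{align}

It remains to choose $s$. Let $\sigma_s:=\sum_{t=s}^\tau\|\bg^t\|^2$. By \eqref{close}, $\sigma_s\lesssim\varrho\|\bg^s\|$, that is,
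\[
\sigma_s^2\le c_0\varrho^2(\sigma_s-\sigma_{s+1})\quad(0\le s\le\tau)
\]
for a constant $c_0$. Thus $\sigma_0\le c_0\varrho^2$, and $\sigma_{s+1}^{-1}-\sigma_s^{-1}\ge(c_0\varrho^2)^{-1}$ whenever $\sigma_{s+1}>0$. It follows that $\sigma_s\le c_0\varrho^2/(s+1)$. With $l:=\lfloor\tau/4\rfloor$, some $s\in\{l,\dots,2l\}$ therefore satisfies
\[
\|\bg^s\|^2\le\frac{\sigma_l}{l+1}\lesssim\frac{\varrho^2}{(\tau+1)^2}.
\]
For this $s$, \eqref{hatbounds} and \eqref{close} give $e_\tau^2\le2\hat e_\tau^2+2\|\bx^\tau-\hat\bx^\tau\|_\cV^2\lesssim\varrho^2/(\tau+1)$.

(ii): This follows from (i) and Lemma~\ref{l:mult}(i).

(iii): Choosing $\bw$ with $\varepsilon(\bw)=0$ in \eqref{fejer} shows that $\sum_s(d_s+e_s^2)<\infty$. Since $M\bz^s=\bu^s+\Psi\bx^s$, the subgradient inequality gives
\[
\varepsilon(\bz^s)\le d_s+\sup_{\bd\in\cV}\{\scal{\Psi\bx^s-\Psi\bar\bx}\bd-\tfrac\mu2\|\bd\|_\cV^2\}\lesssim d_s+e_s^2.
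\]
Apply (i) to the algorithm started at time $s$, with $\bw=\bz^s$. We obtain $e_t^2\lesssim d_s+e_s^2$ for all $s\le t$. Averaging over $t/2\le s\le t$ gives $e_t^2=o(1/t)$.
\end{proof}

\begin{remark}[Relation to known rates]
For the relaxed Douglas--Rachford algorithm with $Z\ne\varnothing$ and a strongly convex function, Davis and Yin \cite[Theorem~2.1]{DY17} bound the squared distance to the solution by $o(1/t)$ for the best iterate and by $o(1/\sqrt t)$ for the last. They leave open whether the first rate holds along the whole sequence. Theorem~\ref{t:strong}(iii) shows that it does when the relaxation parameters stay away from the endpoints.
\end{remark}

If $A_i^0=L_i-q_i$ with each $L_i$ quasi-sectorial, then $0\in\bigcap_i\dom f_i$, so Theorem~\ref{t:strong} applies to every right-hand side. The next theorem shows that this class of linear relations cannot be enlarged. It is the counterpart for Algorithm~\ref{algo} of Matolcsi's theorem \cite{Mat03}.

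\begin{theorem}[Characterization of linear relations]\label{t:converse}
Fix coefficients and parameters satisfying Assumption~\ref{a:coef} and an initial point $\bz^0$. Let $L$ be a maximally monotone linear relation. For $q\in\cH$ and a closed linear subspace $U$, let $(\bx^t)$ be generated by Algorithm~\ref{algo} with $A_1=L+\Id-q$, $A_2=N_U$, and all other operators zero. The following are equivalent:
\begin{enumerate}
\item $L$ is quasi-sectorial.
\item $(\bx^t)$ converges strongly for every $q$ and every $U$.
\item $(\bx^t)$ converges weakly for every $q$ and every $U$ with $\dim U\le2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{l:form} and Theorem~\ref{t:strong} give (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (iii) holds and (i) fails. Let $\fl$ be as in \eqref{form}. Then $|x|:=\fl(x,x)^{1/2}\ge\|x\|$ is a norm on $\dom L$, and
\begin{align}\label{sym}
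|\fl(x,y)+\fl(y,x)|\le2|x||y|.
\end{align}
Since (i) fails, $\dom L$ is infinite dimensional and contains sequences with $|v_j|\to0$, $|w_j|\to0$, and $\fl(v_j,w_j)=1$. By \eqref{sym}, $\fl(w_j,v_j)\to-1$. For fixed $x\in\dom L$, \eqref{form} gives $\fl(x,v_j)\to0$, and \eqref{sym} then gives $\fl(v_j,x)\to0$. The same holds for $w_j$.

Fix orthonormal $y_1^0,y_2^0\in\dom L$. Let
\[
E_0:=\{y=(y_1,y_2)\in(\dom L)^2:|y_i-y_i^0|<\tfrac14,\ i=1,2\},
\]
and let $E$ be its closure in $\cH^2$. Each $y\in E$ is a linearly independent pair. Run the algorithm with $U=\lspan\{y_1,y_2\}$ and $q=y_1$, and set $\varphi_t(y):=\scal{x_1^t}{y_1}$. The projection onto $U$ depends continuously on $y$ in operator norm, so each $\varphi_t$ is continuous on $E$. By (iii), $\varphi_t$ converges pointwise to some $\varphi$. Since $E$ is complete, Baire's theorem gives a point at which $\varphi$ is continuous.

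For $y\in E_0$, define $G\in\mathbb R^{2\times2}$ and $b\in\mathbb R^2$ by $G_{il}:=\fl(y_l,y_i)$ and $b_i:=\scal{y_1}{y_i}$. The symmetric part of $G$ is positive definite. The point $x:=\sum_l(G^{-1}b)_ly_l$ satisfies $\fl(x,y_i)=\scal q{y_i}$ for $i=1,2$, so $Z=\{x\}$. By \cite[Theorem~3.8]{DTT26}, $x_1^t\rightharpoonup x$, and hence $\varphi(y)=b^\top G^{-1}b$.

Given $y\in E_0$ and $s\in\mathbb R$, the pairs $y^j:=(y_1+sv_j,y_2+w_j)$ tend to $y$ and eventually lie in $E_0$. The limits in the first paragraph give
\[
\varphi(y^j)\to b^\top\left(G+s\begin{pmatrix}0&-1\\1&0\end{pmatrix}\right)^{-1}b.
\]
The right-hand side tends to $0$ as $s\to+\infty$. For the value of $s$ that makes the matrix symmetric, it is at least $\|b\|^2/\operatorname{tr}G$. On $E_0$ we have $b_1\ge9/16$ and $\operatorname{tr}G$ is bounded, so this quotient is at least some $\delta>0$ independent of $y$. Thus $\varphi$ has oscillation at least $\delta$ on every nonempty open subset of $E$, a contradiction.
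\end{proof}

We now drop the variational structure.

\begin{theorem}[Growth and limit points in general]\label{t:general}
Suppose that Assumptions~\ref{a:coef} and \ref{a:strong} hold with $\lambda_t\equiv\lambda$, that all $B_k$ and $C_j$ are linear, and that $\bigcap_i\dom A_i\ne\varnothing$. Then:
\begin{enumerate}
\item $M^\top\bx^t\to0$, and the shadow sequences from any two initial points differ by a square-summable sequence.
\item $\|\bx^t\|=O(\log t)$.
\item Suppose that $A_i^0=L_i-q_i$ with linear relations $L_i$. For $s>0$, let $\by_s$ be the unique solution of
\begin{align}\label{penalty}
\bq\in\big(\bL+\tfrac1n\boldsymbol\Sigma+sMM^\top\big)\by_s,
\end{align}
where $\boldsymbol\Sigma$ applies $\Sigma$ to each component. If $\bx^t\rightharpoonup\bx^\infty$, then $\by_s\rightharpoonup\bx^\infty$ as $s\to+\infty$. In particular, two convergent instances of Algorithm~\ref{algo} with proportional matrices $MM^\top$ have the same limit.
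\end{enumerate}
\end{theorem}
\begin{proof}
In this proof, constants may also depend on $\bz^0$.

(i) \& (ii): For two runs $(\bz^t,\bx^t)$ and $(\tilde\bz^t,\tilde\bx^t)$, \eqref{incl} and Lemma~\ref{l:quasi} give
\begin{align}\label{two}
\|\bz^{t+1}-\tilde\bz^{t+1}\|^2+2\lambda\mu_0\|\bx^t-\tilde\bx^t\|^2\le\|\bz^t-\tilde\bz^t\|^2,
\end{align}
which proves the second claim in (i). Fix $\by\in\Delta\cap\dom\bA^0$ and $\bu\in\gamma\bA^0\by+\Psi_0\by$. In the same way,
\[
\scal{\bz^t}{\bg^t}\ge\tfrac\lambda2\|\bg^t\|^2+\mu_0\|\bx^t-\by\|^2+\scal\bu{\bx^t-\by}\ge\tfrac\lambda2\|\bg^t\|^2+\tfrac{\mu_0}2\|\bx^t-\by\|^2-\tfrac{\|\bu\|^2}{2\mu_0}.
\]
Expanding $\|\bz^{t+1}\|^2$ and summing gives, for all $l\ge1$,
\begin{align}\label{mean}
\|\bz^l\|^2+\sum_{t<l}\|\bx^t\|^2\lesssim l.
\end{align}
Apply \eqref{two} with $\tilde\bz^t=\bz^{t+l}$ to obtain
\begin{align}\label{shift}
\sup_t\|\bz^{t+l}-\bz^t\|^2+\sum_{t=0}^\infty\|\bx^{t+l}-\bx^t\|^2\lesssim l.
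\end{align}
In particular, $\bg^{t+1}-\bg^t\to0$. Hence $\lambda l\limsup_t\|\bg^t\|=\limsup_t\|\bz^{t+l}-\bz^t\|\lesssim\sqrt l$ for every $l$, and so $\bg^t\to0$.

For (ii), we use a standard dyadic chaining argument. Fix $t\ge2$ and let $\mathbf m_l:=\frac1l\sum_{s=t}^{t+l-1}\bx^s$. By \eqref{shift} and the Cauchy--Schwarz inequality,
\[
\|\mathbf m_{2l}-\mathbf m_l\|\le\frac1{2l}\sum_{s=t}^{t+l-1}\|\bx^{s+l}-\bx^s\|\lesssim1.
\]
If $t\le2^j<2t$, then $\|\mathbf m_{2^j}\|\lesssim1$ by \eqref{mean}. Therefore $\|\bx^t\|=\|\mathbf m_1\|\lesssim j+1$.

(iii): For $|\zeta|<1$, set $\mathbf X(\zeta):=(1-\zeta)\sum_t\zeta^t\bx^t$ and $s:=\lambda\zeta/(1-\zeta)$. Then $(1-\zeta)\sum_t\zeta^t\bz^t=\bz^0-sM^\top\mathbf X(\zeta)$. The graph of $\bL$ is a closed subspace, so \eqref{incl} gives
\begin{align}\label{abel}
M\bz^0+\gamma\bq\in(\gamma\bL+\Psi_0+sMM^\top)\mathbf X(\zeta).
\end{align}
For nonreal $\zeta$, this holds in the complexification. Now let $\zeta\in(0,1)$, $\by:=\by_{s/\gamma}$, and $\bd:=\mathbf X(\zeta)-\by$. Testing \eqref{penalty} with $\by$ shows that $\|\by\|\lesssim1$ and $\|M^\top\by\|\lesssim s^{-1/2}$. By \eqref{diagonal}, the bilinear form of $\frac\gamma n\boldsymbol\Sigma-\Psi_0$ vanishes on $\Delta\times\Delta$. Monotonicity of $\bL$ therefore gives
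\[
\mu_0\|\bd\|^2+s\|M^\top\bd\|^2\le\scal{\bz^0}{M^\top\bd}+\scal{(\tfrac\gamma n\boldsymbol\Sigma-\Psi_0)\by}\bd\lesssim\|M^\top\bd\|+s^{-1/2}\|\bd\|.
\]
Hence $\|\bd\|^2\lesssim1/s$. If $\bx^t\rightharpoonup\bx^\infty$, then $\mathbf X(\zeta)\rightharpoonup\bx^\infty$ as $\zeta\uparrow1$, and the claim follows.
\end{proof}

\section{Examples}\label{s:ex}

\paragraph{Limits that depend on the graph.}
Let $\cH=\mathbb R\times L^2(0,\infty)\times L^2(0,\infty)$ and
\[
L(\xi,u,v):=(v(0),v',u'),\qquad \dom L:=\{(\xi,u,v):u,v\in H^1(0,\infty),\ u(0)=\xi\}.
\]
This is the classical model of a capacitor attached to a transmission line. Integration by parts gives $\scal{Lx}x=0$. The equation $(\Id+L)(\xi,u,v)=(\eta,\phi,\psi)$ decouples into
\[
(u+v)+(u+v)'=\phi+\psi,\quad(u+v)(0)=\eta,\qquad(u-v)-(u-v)'=\phi-\psi.
\]
Both problems are solvable in $H^1(0,\infty)$, so $L$ is maximally monotone. For $n\ge3$, let
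\begin{align}\label{line}
A_1=L+\Id-(1,0,0),\qquad A_2=N_{\{u=0\}},\qquad A_3=N_{\{v=0\}},
\end{align}
and let all other operators be zero. The sum has domain $\{0\}$, and every element of its range has first component $-1$. Thus $Z=\varnothing$.

For a square matrix $W$, let $W^{(j)}$ be obtained by deleting row and column $j$. For $j\in\{2,3\}$, the matrix $(MM^\top)^{(j)}$ is positive definite. Let $\mathcal R_j$ be the $(1,1)$ entry of its inverse. When $MM^\top$ is a graph Laplacian, $\mathcal R_j$ is the effective resistance between nodes $1$ and $j$.

\begin{theorem}[Explicit limits]\label{t:resistance}
Suppose that Assumption~\ref{a:coef} holds with $\lambda_t\equiv\lambda$. For problem \eqref{line}, every initial point, and every $i$,
\[
x_i^t\to(\bar\xi,0,0)\quad\text{strongly, where}\quad\bar\xi=\frac1{1+\sqrt{\mathcal R_3/\mathcal R_2}}.
\]
\end{theorem}
\begin{proof}
Take $\nu=(1,0,\dots,0)$. By Theorem~\ref{t:general}(i), we may assume $\bz^0=0$. Write the components of $\mathbf X(\zeta)$ as $(\xi_i,u_i,v_i)$. Let $\zeta\in(0,1)$. The matrix $W:=\Psi_0+sMM^\top$ has a positive definite symmetric part, so
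\[
\rho:=(W^{-1})_{11}\quad\text{and}\quad\rho_j:=\big((W^{(j)})^{-1}\big)_{11},\quad j\in\{2,3\},
\]
are positive. They are rational functions of $\zeta$.

The second components of \eqref{abel} say that $u_2=0$, $(W\bu)_1=-\gamma v_1'$, and $(W\bu)_i=0$ for $i\ge3$. Hence $u_1=-\gamma\rho_2v_1'$. The third components similarly give $v_1=-\gamma\rho_3u_1'$. The square-integrable solutions of this system satisfy $v_1=\sqrt{\rho_3/\rho_2}\,u_1$. The first components give $\xi_1=\gamma\rho(1-v_1(0))$. Since $u_1(0)=\xi_1$,
\begin{align}\label{xi}
\xi_1(\zeta)=\Big(\frac1{\gamma\rho}+\sqrt{\rho_3/\rho_2}\Big)^{-1}.
\end{align}
As $\zeta\uparrow1$, we have $s\rho_j\to\mathcal R_j$ and $W^{-1}\to\one\one^\top/(\one^\top\Psi_0\one)=\one\one^\top/\gamma$. Thus $\xi_1(\zeta)\to\bar\xi$.

For complex $|\zeta|<1$, we have $\operatorname{Re}s>-\lambda/2$. Testing \eqref{abel} with $\mathbf X(\zeta)$ and using Lemma~\ref{l:quasi} gives $\|\mathbf X(\zeta)\|\le\gamma/\mu_0$. So $\xi_1(\zeta)=\sum_tc_t\zeta^t$ is bounded on the unit disc, and it is algebraic by \eqref{xi}. A nonconstant algebraic function takes each value a uniformly bounded number of times. The area formula therefore gives
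\[
\pi\sum_tt|c_t|^2=\iint_{|\zeta|<1}|\xi_1'(\zeta)|^2<\infty.
\]
The first component of $x_1^t$ is $c_0+\dots+c_t$, which tends to $\bar\xi$ by \ref{f:fejer}. The second component of $x_2^t$ and the third component of $x_3^t$ are zero. Since $x_i^t-x_j^t\to0$ for all $i,j$ by Theorem~\ref{t:general}(i), the proof is complete.
\end{proof}

For each $c\ge0$, the relation $(\xi,0,0)\mapsto\{c\xi\}\times L^2\times L^2$ is a maximally monotone extension of $L+A_2+A_3$. The algorithm selects $c=\sqrt{\mathcal R_3/\mathcal R_2}$. Table~\ref{tab} lists the outcome for the six algorithms of \cite[Remark~3.10]{DTT26}.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Algorithm&$\mathcal R_3/\mathcal R_2$&Limit $\bar\xi$\\\hline
Sequential, ring-sequential&$2$&$\sqrt2-1$\\\hline
Parallel up, complete&$1$&$1/2$\\\hline
Parallel down, complete-parallel down&$1/2$&$2-\sqrt2$\\\hline
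\end{tabular}
\caption{Strong limits for the strongly monotone problem \eqref{line} with $n=3$.}\label{tab}
\end{table}

\paragraph{Unbounded shadow sequences.}
From now on, let $n=2$, $r=p=0$, $M=(1,-1)^\top$, $D=\frac12\Id$, $N_{21}=1$, and $\gamma=\lambda_t=\frac12$. Assumption~\ref{a:coef} holds with $\alpha=0$. In the variable $y^t:=2z^t$, we obtain the Douglas--Rachford algorithm
\[
x_1^t=J_{A_1}y^t,\qquad y^{t+1}=\tfrac12(y^t+\mathcal Ty^t),\qquad\mathcal T:=(2J_{A_2}-\Id)(2J_{A_1}-\Id).
\]
We show that its shadow sequences reproduce the Euler means of any power series bounded by $1$ on the disc. The logarithmic growth of such means is a classical phenomenon; compare \cite{Liv54}.

\begin{theorem}[Optimality of the logarithm]\label{t:log}
Let $\epsilon_t>0$ with $\epsilon_t\to0$. There are a Hilbert space $\cH$, a two-dimensional subspace $U$, a vector $q\in U$, and a maximally monotone linear relation $A_2$ such that the Douglas--Rachford algorithm with $A_1=N_U+\Id-q$ and $y^0=0$ satisfies
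\[
\limsup_{t\to\infty}\frac{\|x_1^t\|}{\epsilon_t\log t}=+\infty.
\]
\end{theorem}
\begin{proof}
Let $\theta(\zeta)=\sum_j\theta_j\zeta^j$, $\mathcal K$, and $W$ be as in \ref{f:real}. Regard $\cH:=\mathbb C\times\mathcal K$ as a real Hilbert space, and set $U:=\mathbb C\times\{0\}$ and $q:=(1,0)$. The map $(\eta,u)\mapsto W(\eta,-u)$ is linear and nonexpansive, so it equals $2J_{A_2}-\Id$ for a maximally monotone linear relation $A_2$. Then
\[
J_{A_1}(\eta,u)=\big(\tfrac12(1+\eta),0\big),\qquad\mathcal T(\eta,u)=W(1,u).
\]
By \ref{f:real}, the first component of $\mathcal T^l0$ is $\sum_{j<l}\theta_j$. Since $\mathcal T$ is affine, $y^t=2^{-t}\sum_l\binom tl\mathcal T^l0$. Therefore
\[
x_1^t=\big(\tfrac12(1+\mathcal E_t\theta),0\big),\qquad\mathcal E_t\theta:=\sum_j\theta_j\,\mathbb P(S_t>j),
\]
where $S_t$ is binomial with parameters $t$ and $\frac12$.

The Fej\'er polynomials $\vartheta_l(\zeta):=\sum_{j=1}^l(\zeta^{l-j}-\zeta^{l+j})/j$ are uniformly bounded on the disc, because the partial sums of $\sum_j\sin(j\phi)/j$ are uniformly bounded. By Chebyshev's inequality,
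\[
\mathcal E_{2l}\vartheta_l=\sum_{j=1}^l\frac{\mathbb P(l-j<S_{2l}\le l+j)}j\ge\frac12\sum_{\sqrt l\le j\le l}\frac1j=\frac14\log l+O(1).
\]
Thus the functionals $\mathcal E_t/(\epsilon_t\log t)$, $t\ge2$, have unbounded norms on the Banach space of bounded holomorphic functions on the disc. The uniform boundedness principle provides the required $\theta$.
\end{proof}

\begin{example}[Alternating directions]
Let $\mathcal O\subset\mathbb R^2$ be a bounded Lipschitz domain, $\cH=L^2(\mathcal O)$, and $q\in\cH$. Let $V_i$ be the completion of $C_c^\infty(\mathcal O)$ in the norm $\|\partial_iu\|$. Define $A_1=-\partial_1^2-q$ and $A_2=-\partial_2^2$ through the forms $\int\partial_iu\,\partial_iv$ on $V_i$. Assumption~\ref{a:strong} follows from the one-dimensional Poincar\'e inequality, and $V_1\cap V_2=H_0^1(\mathcal O)$. So \eqref{VI} defines the weak solution $\bar u$ of Poisson's equation with right-hand side $q$. The condition $Z\ne\varnothing$ forces $\partial_1^2\bar u\in L^2(\mathcal O)$. This fails on an L-shaped domain when $\bar u$ has the usual corner singularity \cite{Gri85}. Theorem~\ref{t:strong} nevertheless gives $x_i^t\to\bar u$ and $\partial_ix_i^t\to\partial_i\bar u$ in $L^2(\mathcal O)$ for every $q$.
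\end{example}

\begin{remark}[On the hypotheses]
Assumption~\ref{a:strong} cannot be replaced in Theorem~\ref{t:strong} by unique solvability of \eqref{VI}. Let $\cH=\bigoplus_{j\ge1}\mathbb R^2$, and let $U_1,U_2$ be direct sums of lines that meet at the angle $\phi_j=\pi/(2j)$ in the $j$th plane. Take $A_1=N_{U_1}$ and $A_2=N_{U_2}-q$ with $q=(q_j)\in U_2$. The only solution of \eqref{VI} is $0$. On the $j$th plane, the linear part of the iteration is $\cos\phi_j$ times a rotation by $\phi_j$. Its fixed point lies in $U_1^\perp$ and has norm $\|q_j\|/\sin\phi_j$. For $y^0=0$, the $j$th component of $x_1^t$ therefore has norm
\[
\|q_j\|\cos^t(\phi_j)\,|\sin(t\phi_j)|/\sin\phi_j.
\]
Taking $j=t$ shows that the linear maps $q\mapsto x_1^t$ have unbounded norms, so $(x_1^t)$ is unbounded for some $q$.

We have not treated relaxation parameters that approach the endpoints of $[0,1-\alpha]$. We also do not know whether Theorem~\ref{t:general}(ii) holds for nonlinear $B_k$.
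\end{remark}

\end{document}
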